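# Adaptive Estimation of Directional Trend under Loss on the Sphere

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ unit vectors in $R^p$ are observed independently, with Fisher-Langevin errors of common precision $\kappa\ge\kappa_0>0$ about arbitrary mean directions. Beran (2000) estimated these directions by monotone shrinkage followed by normalization, but measured loss before normalizing. This paper measures loss after normalizing, with an extra charge wherever a smoothed vector is shorter than a fixed cutoff. The resulting directional risk has an exactly unbiased estimator when $\kappa$ is known. A finite-sample bound compares loss, risk and estimated risk uniformly over monotone shrinkage vectors, for every trend and orthogonal basis, and accounts for estimation of $\kappa$. For known $\kappa$ and a small cutoff, its worst-case order in $n$ and $\kappa$ is optimal up to a logarithm in one term. Under the same conditions, the oracle risk is attainable to within $o(1/\kappa)$, uniformly over trends and bases, if and only if $\kappa=o(n^2)$.

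*AMS classification:* 62H11, 62C20, 62J07

*Keywords and phrases:* directional data, monotone shrinkage, chordal loss, unbiased risk estimation, Dirichlet-to-Neumann operator, oracle inequality.

## 1. INTRODUCTION

Dated rock specimens record where the earth's magnetic pole stood at successive times. Each record is a noisy unit vector $y_i$, and the quantity of interest is its mean direction $\mu_i$. Beran (2000) proposed expanding such data in an orthogonal basis, multiplying the coefficients by a nonincreasing vector $f$, and normalizing the fitted vectors. He chose $f$ to minimize an estimated risk. His theorem states that loss, risk and estimated risk agree to within $o(1/\kappa)$ when first the precision $\kappa$ and then $n$ tend to infinity.

That theorem has two limitations. Its loss compares the unnormalized fit with the mean matrix $H$, so it does not assess the reported directions. Moreover, its parameter set $\{\kappa n^{-1}|H|^2\le r\}$ is empty for large $\kappa$, because $n^{-1}|H|^2$ tends to one.

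Our main result, Theorem 1, holds for all trends, all bases, all $n$ and all $\kappa\ge\kappa_0$. It covers Beran's loss and also a *directional loss*. The latter is the average squared chordal error of the normalized fit, increased at rows whose smoothed vector is shorter than a fixed $\delta>0$. Let $R$ be the risk and $W$ the loss or the estimated risk. For known $\kappa$ and $0<\varepsilon\le1$, the theorem gives

$$
\mathrm E\sup_f\big[|W(f)-R(f)|-\varepsilon R(f)\big]_+\le C_\varepsilon\Big[\min\{(n\kappa)^{-2/3},\kappa^{-1}\}+\frac{\lambda}{\kappa\sqrt n}\Big],\qquad \lambda=1+\min(\kappa,\log n). \tag{1}
$$

For the directional loss with small $\delta$ and $\varepsilon$, Theorem 2 shows that no risk estimator improves the worst-case order in (1), except possibly by the factor $\lambda$. It also shows that uniform adaptation to within $o(1/\kappa)$ requires $\kappa=o(n^2)$, a condition that suffices by (1). Letting $\kappa$ tend to infinity first therefore makes directional adaptation impossible, even in Beran's first-difference basis.

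Sections 2 and 3 construct the estimator. Section 4 gives a trend on which it asymptotically has about one quarter of the chordal risk of Beran's estimator, or less, when $\delta$ is small and $n\ll\kappa\ll n^2$. That section also shows why short rows need separate treatment. Sections 5 and 6 prove the upper and lower bounds.

The closest later work is Beran (2016). It treats fixed dispersion and more general errors, but retains the unnormalized loss and uses smoother families with a fixed number of parameters. Euclidean theory for monotone shrinkage is due to Beran and Dümbgen (1998). For Gaussian errors of variance $\sigma^2$, Ma, Foster and Stine (2014) bound the regret by a multiple of $\sigma^2n^{-1/2}$ at every signal strength, so no threshold like ours appears there. The exponent $2/3$ in (1) comes from the entropy of monotone sequences and is familiar from isotonic regression (Zhang (2002)). Unbiased risk estimation for nonlinear rules originates with Stein (1981), and Bellec and Zhang (2021) use it to select among finitely many such rules under Gaussian noise. Healy and Kim (1996) and Jaffe, Santoro and Sen (2026) study the related empirical Bayes problem on spheres and manifolds.

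## 2. CONSTRUCTION OF ESTIMATORS

Fix $p\ge2$, $\kappa_0>0$ and $\delta\in(0,1)$. Fix also a smooth radial function $\chi:R^p\to[0,1]$ that vanishes for $|x|\le\delta/2$ and equals one for $|x|\ge\delta$. Positive constants $c,C$, and those implicit in $O$ and $\asymp$, depend only on $p,\kappa_0,\chi$.

Write $q=p-1$, $\sigma=\kappa^{-1/2}$, and $P_y=I-yy'$ for a unit vector $y$. Matrices carry the Frobenius norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$.

### 2.1. The Model

The $y_i$ are independent, with densities proportional to $\exp(\kappa\mu_i'y)$ on the unit sphere, and $\kappa\ge\kappa_0$. Let $Y$ and $M$ have rows $y_i'$ and $\mu_i'$. With $A=A(\kappa)=I_{p/2}(\kappa)/I_{p/2-1}(\kappa)$ and $\dot A=dA/d\kappa$,

$$
\mathrm Ey_i=A\mu_i,\qquad \mathrm{Cov}(y_i)=\kappa^{-1}AP_{\mu_i}+\dot A\mu_i\mu_i' \tag{2}
$$

(Mardia and Jupp (2000)). Put $H=AM$ and $e=Y-H$.

The angle $\Theta$ between $y_i$ and $\mu_i$ has density

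$$
g_\kappa(\theta)=c_\kappa\sin^{q-1}\theta\,\exp\{-\kappa(1-\cos\theta)\},\qquad 0\le\theta\le\pi. \tag{3}
$$

Since $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$, we have $c_\kappa\asymp\sigma^{-q}$ and $\Pr(\Theta>\sigma t)\le C\exp(-ct^2)$. Hence, for every $n\times p$ matrix $a$,

$$
\mathrm E\exp\langle a,e\rangle\le\exp(C\sigma^2|a|^2). \tag{4}
$$

The same tail bound and the trace of (2) give

$$
A\ge A(\kappa_0),\qquad 0\le\dot A\le C\kappa^{-2},\qquad 1-A^2=qA/\kappa+\dot A=q/\kappa+O(\kappa^{-2}). \tag{5}
$$

In particular, $A$ and $1/A$ are Lipschitz functions of $1/\kappa$.

### 2.2. Candidates, Losses and Selection

Let $U$ be any $n\times n$ orthogonal matrix and let

$$
\mathcal F=\{f\in[0,1]^n:f_1\ge\dots\ge f_n\},\qquad S_f=U\,\mathrm{diag}(f)\,U'.
$$

Denote the $i$-th row of $S_fY$ by $x_i'$ and the $i$-th diagonal element of $S_f$ by $s_i$. The candidate estimator $\hat M(f)$ has rows $x_i'/|x_i|$, an arbitrary unit vector being used when $x_i=0$. Beran's first-order basis $U_D$ consists of the eigenvectors of $D'D$ in order of increasing eigenvalue, where $D$ is the first-difference matrix.

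Both of our losses have the form $L(f)=n^{-1}\sum_i\varphi_i(x_i)$. Beran's *mean loss* takes $\varphi_i(x)=|x-A\mu_i|^2$. The *directional loss* takes

$$
\varphi_i(x)=\chi(x)\Big|\frac{x}{|x|}-\mu_i\Big|^2+4[1-\chi(x)]=4-2\chi(x)-2\mu_i'\Psi(x),\qquad \Psi(x)=\chi(x)\frac x{|x|}. \tag{6}
$$

The directional loss is never less than the chordal loss $n^{-1}|\hat M(f)-M|^2$, and the two are equal when every $|x_i|\ge\delta$. All derivatives of $\Psi$ are bounded. Since $\chi^2+2\chi\le3$,

$$
|\Psi(x)-\mu_i|^2\le\varphi_i(x). \tag{7}
$$

For either loss, let $R(f)=\mathrm EL(f)$ and let $R^*=\min_{\mathcal F}R(f)$ be the oracle risk. Taking $f\equiv1$ shows that $R^*\le C/\kappa$. The adaptive estimator is $\hat M(\hat f)$, where $\hat f$ is a measurable minimizer over $\mathcal F$ of the estimated risk $\hat R$ defined next.

## 3. ESTIMATED RISKS

### 3.1. Estimating Risks

For the mean loss, (2) shows that

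$$
\hat R_\kappa(f)=n^{-1}\big[|Y-S_fY|^2+(1-A^2)(2\,\mathrm{tr}\,S_f-n)\big] \tag{8}
$$

is unbiased, as in Beran (2016).

For the directional loss we must estimate $\mathrm E[\mu'g(y)]$ for nonlinear $g$. Integration by parts on the sphere handles the tangential part of $g$ (see, for instance, Fischer, Gaunt and Swan (2024)). The radial part needs a second identity.

Given a smooth function $h$ on the sphere, let $\tilde h_\kappa$ solve $\nabla^2\tilde h_\kappa=\kappa^2\tilde h_\kappa$ in the unit ball with boundary values $h$, where $\nabla^2$ is the Laplacian. Let $\Lambda_\kappa h$ be its outward normal derivative. This Dirichlet-to-Neumann operator commutes with rotations. By separation of variables, it multiplies spherical harmonics of degree $l$ by $l+\kappa I_{l+p/2}(\kappa)/I_{l+p/2-1}(\kappa)$. The multiplier is $\kappa A$ for constants and $\kappa/A-q$ for linear functions.

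*Lemma 1.* Let $y$ be Fisher-Langevin $(\mu,\kappa)$, let $g:R^p\to R^p$ be smooth with Jacobian $\dot g$, and let $g_0(v)=v'g(v)$. Then

$$
\kappa\,\mathrm E[\mu'g(y)]=\mathrm E\big[\Lambda_\kappa g_0(y)+qg_0(y)-\mathrm{tr}\{P_y\dot g(y)\}\big]. \tag{9}
$$

*Proof.* The function $u(x)=\exp(\kappa\mu'x)$ satisfies $\nabla^2u=\kappa^2u$ and has normal derivative $\kappa(\mu'y)u(y)$. Green's identity therefore gives $\kappa\mathrm E[g_0(y)\mu'y]=\mathrm E\Lambda_\kappa g_0(y)$.

The tangent field $P_yg(y)$ has spherical divergence $\mathrm{tr}(P_y\dot g)-qg_0$. The divergence of $uP_yg$ integrates to zero, so $\kappa\mathrm E[\mu'P_yg]=\mathrm E[qg_0-\mathrm{tr}(P_y\dot g)]$. Add the two identities. $\square$

For $x\in R^p$, $|y|=1$ and $s\in[0,1]$, define

$$
h_{x,y,s}(v)=v'[\Psi(x+s(v-y))-\Psi(x)],\qquad b_\kappa(x,y,s)=s\,\mathrm{tr}\{P_y\dot\Psi(x)\}-\Lambda_\kappa h_{x,y,s}(y).
$$

Condition on all observations except $y_i$ and apply (9) to $g(v)=\Psi(x_i-s_iy_i+s_iv)$. This function does not depend on $y_i$, and $g_0(v)=v'\Psi(x_i)+h_{x_i,y_i,s_i}(v)$. It follows that

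$$
\hat R_\kappa(f)=n^{-1}\sum_i\big[4-2\chi(x_i)-2A^{-1}y_i'\Psi(x_i)+2\kappa^{-1}b_\kappa(x_i,y_i,s_i)\big] \tag{10}
$$

is exactly unbiased for the directional risk.

### 3.2. Estimated Dispersion

Let $\hat\kappa\in[\kappa_0,\infty)$ be any estimator of $\kappa$, possibly computed from $Y$. Set

$$
\hat R=\hat R_{\hat\kappa},\qquad d=\mathrm E|\hat\kappa^{-1}-\kappa^{-1}|.
$$

When $\kappa$ is known, we take $\hat\kappa=\kappa$ and $d=0$. Beran's consistency assumption is that $\kappa d\to0$.

*Lemma 2.* The function $b_\kappa$ and its derivatives of order at most two in $(x,y,s)$ are bounded by $C$. For either loss,

$$
\sup_{f\in\mathcal F}|\hat R_{\hat\kappa}(f)-\hat R_\kappa(f)|\le C|\hat\kappa^{-1}-\kappa^{-1}|. \tag{11}
$$

*Proof.* Fix $y$ and $\kappa_1>\kappa$. Suppose first that $h\ge0$ and $h(y)=0$. The maximum principle gives $0\le\tilde h_{\kappa_1}\le\tilde h_\kappa$, with equality at $y$. Thus $\Lambda_\kappa h(y)\le\Lambda_{\kappa_1}h(y)\le0$.

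For the particular function $h(v)=1-y'v$, we have $\Lambda_\kappa h(y)=-\beta(\kappa)$, where

$$
\beta(\kappa)=\kappa/A-q-\kappa A=\kappa\dot A/A\le C.
$$

Now let $h$ be any smooth function vanishing at $y$, and let $a$ be its tangential gradient there. Taylor's theorem gives $|h(v)-a'v|\le C\|h\|_{C^2}(1-y'v)$ on the sphere. Both operators send $a'v$ to a function vanishing at $y$. The preceding inequalities therefore imply

$$
|\Lambda_\kappa h(y)|\le C\|h\|_{C^2},\qquad |(\Lambda_{\kappa_1}-\Lambda_\kappa)h(y)|\le C\|h\|_{C^2}|\beta(\kappa)-\beta(\kappa_1)|. \tag{12}
$$

Locally, write $y=O(y)y_0$ with $O(y)$ a smoothly varying rotation. Then $\Lambda_\kappa h_{x,y,s}(y)=\Lambda_\kappa[h_{x,y,s}\circ O(y)](y_0)$. The bracketed function and its parameter derivatives vanish at $y_0$ and are bounded in $C^2$. The first assertion follows from (12).

By (5), $\beta(\kappa)/\kappa=1/A-A-q/\kappa$ is Lipschitz in $1/\kappa$. Since $\beta$ is bounded,

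$$
\kappa_1^{-1}|\beta(\kappa)-\beta(\kappa_1)|\le C(\kappa^{-1}-\kappa_1^{-1}).
$$

With (12), this shows that $b_\kappa/\kappa$ is Lipschitz in $1/\kappa$, uniformly in $(x,y,s)$. So are $1/A$ and $1-A^2$, which proves (11). $\square$

Unlike (8), criterion (10) does not reduce to isotonic regression. We make no claim about the cost of minimizing it.

## 4. TWO EXAMPLES

### 4.1. A Single Reversal

Let $U=U_D$, let $\mu_1=-\nu$, and let $\mu_i=\nu$ for $i\ge2$. Suppose that $\kappa$ is known, $n\to\infty$, $\kappa/n\to\infty$ and $\kappa/n^2\to0$. Let $\hat f_B$ be Beran's choice of shrinkage vector and let $\hat f$ minimize (10). Then

$$
\liminf\frac\kappa n\mathrm E|\hat M(\hat f_B)-M|^2\ge q,\qquad \limsup\frac\kappa n\mathrm E|\hat M(\hat f)-M|^2\le\frac{(1+\delta)^2}4\,q. \tag{13}
$$

To verify the first inequality, index the rows $z_k'$ of $U'Y$ by $0\le k<n$. The vector $\hat h=1-\hat f_B$ minimizes $\sum(|z_k|^2h_k^2-2qh_k/\kappa)$ over nondecreasing $h\in[0,1]^n$. Comparison with $h=0$ gives

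$$
|S_{\hat f_B}Y-Y|^2=\sum|z_k|^2\hat h_k^2\le2q\kappa^{-1}\sum\hat h_k. \tag{14}
$$

Here $|\mathrm Ez_k|^2=8A^2n^{-1}\cos^2(\pi k/2n)$ for $k\ge1$, while $|e|\to0$ in probability. Fix $\alpha\in(0,1)$ and put $j=\lceil(1-\alpha)n\rceil$. Then $\sum_{k\ge j}|z_k|^2$ is bounded away from zero in probability, so (14) forces $\hat h_j\to0$ in probability.

Since $\alpha$ is arbitrary, $\sum\hat h_k=o_P(n)$, and the left side of (14) is $o_P(n/\kappa)$. For unit $y$ we have $|x/|x|-y|\le2|x-y|$. Also $\kappa n^{-1}|Y-M|^2\to q$ in probability. Fatou's lemma now gives the claim.

For the second inequality, take $f=(1,a,\dots,a)$ with $(1+\delta)/2<a<1$. Row $i$ of $S_fM$ is $r_i\mu_i'$, where $r_1>\delta$ and $r_i=1-O(1/n)$ for $i\ge2$. Taylor's theorem gives

$$
\varphi_i(r_i\mu_i+u)\le|u|^2/r_i^2+C|u|^3.
$$

Substituting $u=a(y_i-\mu_i)+(1-a)n^{-1}\sum_j(y_j-\mu_j)$ yields $\kappa R(f)\le a^2q+o(1)$. Apply (24) below and let $a$ decrease to $(1+\delta)/2$.

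### 4.2. Why Short Rows Are Charged

Without the charge in (6), the oracle can be unattainable even for fixed $\kappa$. Let $n$ be even and let $U$ be block diagonal, each block having columns $(1,1)'/\sqrt2$ and $(1,-1)'/\sqrt2$. The normalized fit to pair $j$ depends only on $f_{2j}/f_{2j-1}$. Monotonicity allows these ratios to be chosen independently in $(0,1]$. In each pair, the oracle can therefore retain both observations or, in the limit, replace both by their normalized sum.

Give the pairs independent priors. With probability $1/2$ the two directions are equal and uniform; otherwise they are independent and uniform. If the case is revealed, the two rules just described are the unique Bayes rules among unit-vector estimators. They differ almost surely, and both cases have positive posterior probability. Hence the Bayes chordal risk of any unit-vector estimator exceeds the average uncharged oracle risk by a positive amount that does not depend on $n$.

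## 5. UNIFORM BOUNDS AND ADAPTATION

For a random function $W$ on $\mathcal F$, put

$$
\Delta_\varepsilon(W)=\sup_{f\in\mathcal F}\big[|W(f)-R(f)|-\varepsilon R(f)\big]_+.
$$

With $\lambda$ as in (1), put

$$
\mathcal E(\varepsilon)=\min\{\varepsilon^{-1/3}(n\kappa)^{-2/3},(\varepsilon\kappa)^{-1}\}+\frac{\lambda}{\kappa\sqrt n}+d .
$$

*Theorem 1.* Consider either the mean loss or the directional loss, and let $W$ be $L$ or $\hat R$. For every $n$, $\kappa\ge\kappa_0$, $U$, $M$ and $\varepsilon\in(0,1]$,

$$
\mathrm E\Delta_\varepsilon(W)\le C\mathcal E(\varepsilon). \tag{15}
$$

For each fixed $f\in\mathcal F$,

$$
\mathrm E|W(f)-R(f)|\le C\Big[\Big(\frac{R(f)}{n\kappa}\Big)^{1/2}+\frac\lambda{\kappa\sqrt n}+d\Big]. \tag{16}
$$

Beran's functions $\rho$ and $\hat\rho$ replace $1-A^2$ by $q/\kappa$ and $q/\hat\kappa$, respectively. By (5), they differ from the mean-loss $R$ and $\hat R$ by $O(\kappa^{-2}+|\hat\kappa^{-1}-\kappa^{-1}|)$. Thus, if $\kappa d\to0$, (16) gives his conclusion as $n$ and $\kappa$ tend to infinity in any manner. The convergence is uniform over the nonempty set of $(M,f)$ with $\kappa\rho\le q+r$, a condition implied by his.

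### 5.1. Two Preliminary Lemmas

Say that a continuous map $a$ from $\mathcal F$ into a Euclidean space has *size* $K$ if two conditions hold. First, $|a(f)|\le K$ for all $f$. Second, for every $t>0$, the set $\mathcal F$ has a partition into at most $\exp(K/t)$ cells whose images have diameter at most $t$.

*Lemma 3.*

(a) For $w_k\ge0$, the map $f\mapsto(f_k\sqrt{w_k})$ has size $C(\sum w_k)^{1/2}$.

(b) Suppose that $a_1,a_2,a_3$ have size $K$, that $|a(f)|\le K$, and that $|a(f)-a(g)|\le\sum_j|a_j(f)-a_j(g)|$. Then $a$ has size $9K$.

(c) If $a$ has size $K$, then $f\mapsto S_fa(f)$ has size $CK$.

(d) Suppose that $a$ has size $K$ and $\mathrm E\exp\langle v,\zeta\rangle\le\exp(\alpha^2|v|^2)$ for all $v$. Then, for $\varepsilon>0$,

$$
\mathrm E\sup_f|\langle a(f),\zeta\rangle|\le C\alpha K,\qquad \mathrm E\sup_f\big[|\langle a(f),\zeta\rangle|-\varepsilon|a(f)|^2\big]_+\le C\varepsilon^{-1/3}(\alpha^2K)^{2/3}.
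$$

*Proof.* Monotone functions with values in $[0,1]$ have $L_2(Q)$ entropy at most $C/t$ at scale $t$, for every probability measure $Q$ (van der Vaart and Wellner (1996), Theorem 2.7.5). This is (a). For (b), take the common refinement of three partitions at scale $t/3$.

For (c), first partition for $a$ at scale $t/4$ and choose a value $a_0$ in each cell. The identity

$$
|(S_f-S_g)a_0|^2=\sum_k(f_k-g_k)^2|(U'a_0)_k|^2
$$

and (a) let us split each cell into at most $\exp(CK/t)$ parts on which $S_fa_0$ varies by at most $t/2$. Since $S_f$ is a contraction, $S_fa(f)$ varies by at most $t$ on each part.

For (d), let $Z(r)$ be the supremum of $|\langle a(f),\zeta\rangle|$ over $|a(f)|\le r$, or zero if this set is empty. Dudley's inequality bounds the $L_2$ norm of the oscillation of a subgaussian process by its square-root entropy integral (*ibid.*, Corollary 2.2.5). Therefore

$$
[\mathrm EZ(r)^2]^{1/2}\le C\alpha\Big[\min(r,K)+\int_0^{2r}(K/t)^{1/2}dt\Big]\le C\alpha(Kr)^{1/2}.
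$$

Taking $r=K$ gives the first bound. For the second, take $r^3=\alpha^2K/\varepsilon^2$ and split the range of $|a(f)|$ dyadically. Since $(z-t)_+\le z^2/t$, the expectation is at most

$$
\mathrm EZ(r)+\sum_{j\ge0}\frac{\mathrm EZ(2^{j+1}r)^2}{\varepsilon4^jr^2}\le C\varepsilon r^2.\qquad\square
$$

*Lemma 4.* Let $F_f(Y)$ be differentiable in $Y$ near the product of spheres, with $F_f$ and its gradient continuous in $(f,Y)$. If $f\mapsto\nabla F_f(Y)$ has size $K(Y)$, then

$$
\mathrm E\sup_f|F_f-\mathrm EF_f|\le C\sigma(\lambda\,\mathrm EK^2)^{1/2}.
$$

*Proof.* Let $G_i$ be independent standard normal vectors in the spaces $\mu_i^\perp$. Let $h$ be the increasing function for which $h(|G_i|)$ has density (3). We may represent

$$
y_i=\cos h(|G_i|)\,\mu_i+\sin h(|G_i|)\,G_i/|G_i|.
$$

We claim that

$$
\dot h(r)\le C\sigma\{1+\min(r,\sqrt\kappa)\}. \tag{17}
$$

Put $\theta_0=\min(\sigma,1)/2\asymp\sigma$. On $[0,2\theta_0]$ we have $g_\kappa(\theta)\asymp\sigma^{-q}\theta^{q-1}$, so $r_0=h^{-1}(\theta_0)\le C$. For $r\le r_0$, comparison of distribution functions gives $h(r)\asymp\sigma r$. Comparison of densities then gives $\dot h(r)\le C\sigma$.

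For $r>r_0$ and $\theta=h(r)$, the derivative $\dot h(r)$ is the hazard rate of $|G_i|$ multiplied by $\Pr(\Theta>\theta)/g_\kappa(\theta)$. That hazard rate is at most $C(1+r)$. For $0\le t\le\pi-\theta$,

$$
\frac{\sin(\theta+t)}{\sin\theta}\le1+\frac t{\theta_0},\qquad \cos\theta-\cos(\theta+t)\ge1-\cos t\ge\frac{2t^2}{\pi^2}.
$$

Integrating over $t$ gives $\dot h(r)\le C(1+r)\min(\sigma,\pi-\theta)$. This proves (17) for $r^2\le16\kappa$. For larger $r$, the inequalities

$$
c\exp(-2\kappa)(\pi-\theta)^q\le\Pr(\Theta>\theta)=\Pr(|G_i|>r)\le C\exp(-r^2/4)
$$

give $\pi-\theta\le C\exp(-r^2/8q)$. Hence $\dot h(r)\le C=C\sigma\sqrt\kappa$, and (17) is proved.

The Jacobian $J_i$ of $G_i\mapsto y_i$ has operator norm at most $\max\{\dot h(r),h(r)/r\}$ at $r=|G_i|$. By (17), $\mathrm E\max_i\|J_i\|^2\le C\sigma^2\lambda$.

The Maurey-Pisier inequality (Pisier (1986), Theorem 2.2) states that

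$$
\mathrm E\|F(G)-\mathrm EF(G)\|\le\frac\pi2\,\mathrm E\|\dot F(G)\tilde G\|
$$

for a Lipschitz map $F$ into a finite-dimensional normed space and independent standard normal vectors $G,\tilde G$. Apply it with the maximum norm over finite subsets that increase to a dense subset of $\mathcal F$. This gives

$$
\mathrm E\sup_f|F_f-\mathrm EF_f|\le\frac\pi2\,\mathrm E\sup_f|\langle\nabla F_f(Y),\zeta\rangle|,\qquad \zeta_i=J_i\tilde G_i.
$$

Conditionally on $G$, Lemma 3(d) bounds the last expectation by $CK(Y)\max_i\|J_i\|$. The Cauchy-Schwarz inequality completes the proof. $\square$

### 5.2. Proof of Theorem 1

By (11), we may assume that $\hat\kappa=\kappa$. We split each deviation into a linear term, whose coefficients are controlled by the risk, and a remainder with small gradient.

*Sizes.* Let $Y^*=H+e^*$ be an independent copy of $Y$, and write $\mathrm E^*$ for expectation over $Y^*$ alone. Put $u(f)=S_f(e-e^*)$ and

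$$
\Gamma=\max_i|e_i|+\min\{1,\sup_{f,i}|u_i(f)|\},\qquad K=|e|+|e^*|+\Gamma\sqrt n.
$$

The supremum over $f$ is attained at one of the $n+1$ vertices of $\mathcal F$. By (4) and the bound $\Gamma\le3$, we have $\mathrm E\Gamma^2\le C\sigma^2\lambda$. Thus $\mathrm EK^2\le C\sigma^2\lambda n$.

By Lemma 3(c), $S_fY$ has size $C\sqrt n$ and $u(f)$ has size $CK$. The vector $(s_i)$ has size $C\sqrt n$, because its increments are bounded by $|S_f-S_g|=|f-g|$.

Let $\Phi_i$ be vector functions whose values at zero and whose first and second derivatives are bounded by $C$. Let $\Phi(f,Y)$ have rows $\Phi_i(x_i)'$. Then

$$
\mathrm E\Phi(f,Y)\ \text{ has size }C\sqrt n,\qquad \Phi(f,Y)-\Phi(f,Y^*)\ \text{ has size }CK. \tag{18}
$$

Indeed, squared increments of the first map are at most $C\sum(f_k-g_k)^2\mathrm E|(U'Y)_k|^2$, and these weights sum to $n$. The second map has rows $\Phi_i(x_i)-\Phi_i(x_i-u_i)$. This expression is bounded by $C|u_i|$, is $C$-Lipschitz in $u_i$, and is $C\min(1,|u_i|)$-Lipschitz in $x_i$. Lemma 3(a) and (b) now give (18).

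*Two bounds.* Suppose that $a(f)$ is nonrandom, has size $C\sqrt n$, and satisfies $|a(f)|^2\le CnR(f)$. Lemma 3(d), together with the inequality $|\langle a,e\rangle|\le t|a|^2+|e|^2/t$, gives

$$
\mathrm E\sup_f\big[n^{-1}|\langle a(f),e\rangle|-\varepsilon R(f)\big]_+\le C\min\{\varepsilon^{-1/3}(n\kappa)^{-2/3},(\varepsilon\kappa)^{-1}\}. \tag{19}
$$

Suppose next that $F_f$ depends on $(Y,Y^*)$ and that its gradient in $Y$ has size $C(K+\sigma\sqrt n)$. Apply Lemma 4 conditionally on $Y^*$, and then Jensen's inequality, to obtain

$$
\mathrm E\sup_f\big|\mathrm E^*[F_f-\mathrm E(F_f\mid Y^*)]\big|\le C\sigma^2\lambda\sqrt n. \tag{20}
$$

*The loss.* For either loss, take $\Phi_i=\nabla\varphi_i$ and

$$
a(f)=S_f\mathrm E\Phi(f,Y),\qquad F_f=\sum_i\varphi_i(x_i)-\langle S_f\Phi(f,Y^*),e\rangle.
$$

Then

$$
n[L(f)-R(f)]=\langle a(f),e\rangle+\mathrm E^*[F_f-\mathrm E(F_f\mid Y^*)]. \tag{21}
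$$

A nonnegative function with bounded Hessian satisfies $|\nabla\varphi_i|^2\le C\varphi_i$. Hence $|a(f)|^2\le CnR(f)$. Also $\nabla F_f=S_f[\Phi(f,Y)-\Phi(f,Y^*)]$. By (18) and Lemma 3(c), bounds (19) and (20) apply to the two terms in (21).

*The estimated directional risk.* Let $\psi(f,Y)$ have rows $\Psi(x_i)'$. Equations (6) and (10) give

$$
\frac n2[L(f)-\hat R(f)]=A^{-1}\langle\mathrm E\psi(f,Y)-M,e\rangle+A^{-1}\langle M,e\rangle+\mathrm E^*F_f, \tag{22}
$$

where now

$$
F_f=A^{-1}\langle\psi(f,Y)-\psi(f,Y^*),e\rangle-\sigma^2\sum_ib_\kappa(x_i,y_i,s_i).
$$

By (7) and (18), bound (19) applies to the first term in (22). The second term does not depend on $f$, and $\mathrm E\langle M,e\rangle^2=n\dot A\le Cn\sigma^4$.

Unbiasedness of (10) gives $\mathrm E(F_f\mid Y^*)=0$. Writing $[v_i]$ for the matrix with rows $v_i'$, we have

$$
\nabla F_f=A^{-1}\{\psi(f,Y)-\psi(f,Y^*)\}+A^{-1}S_f[\dot\Psi(x_i)'e_i]-\sigma^2\{S_f[\nabla_xb_\kappa]+[\nabla_yb_\kappa]\}.
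$$

Here $b_\kappa$ is extended radially in $y$ and evaluated at $(x_i,y_i,s_i)$. By (18) and Lemmas 2 and 3, the three terms have sizes $CK$, $C\Gamma\sqrt n$ and $C\sigma^2\sqrt n$. Thus (20) applies.

*The estimated mean risk.* From (8),

$$
\frac n2[L(f)-\hat R(f)]=\langle S_fH-H,e\rangle+\{\langle S_fe,e\rangle-\mathrm E\langle S_fe,e\rangle\}-\tfrac12(|e|^2-\mathrm E|e|^2).
$$

Bound (19) applies to the first term. The second has gradient $2S_fe$, so (20) applies. The third has variance at most $Cn\sigma^4$.

Adding these bounds and rescaling $\varepsilon$ proves (15). For (16), replace (19) by the bound $\mathrm E|\langle a(f),e\rangle|\le C\sigma\{nR(f)\}^{1/2}$. $\square$

### 5.3. The Adaptive Estimator

*Corollary.* In the setting of Theorem 1,

$$
\mathrm E|L(\hat f)-R^*|+\mathrm E|\hat R(\hat f)-R^*|\le\varepsilon R^*+C\mathcal E(\varepsilon). \tag{23}
$$

In particular, for the directional loss and $\kappa\le n^2$,

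$$
\kappa\big[n^{-1}\mathrm E|\hat M(\hat f)-M|^2-R^*\big]\le C\big[(\kappa/n^2)^{1/4}+\lambda n^{-1/2}+\kappa d\big]. \tag{24}
$$

*Proof.* Let $\varepsilon\le1/2$ and $\Delta=\Delta_\varepsilon(L)+\Delta_\varepsilon(\hat R)$. Minimality of $\hat f$ gives $(1-\varepsilon)R(\hat f)\le(1+\varepsilon)R^*+2\Delta$. Hence, for $W=L$ or $\hat R$,

$$
(1-\varepsilon)R^*-\Delta\le W(\hat f)\le(1+7\varepsilon)R^*+7\Delta. \tag{25}
$$

Take expectations and rescale $\varepsilon$ to obtain (23). For (24), use $R^*\le C/\kappa$ and $\varepsilon=(\kappa/n^2)^{1/4}$. $\square$

## 6. LIMITS TO ADAPTATION

In this section the loss is directional, and procedures may use $\kappa$ and $U$.

*Theorem 2.* Suppose that $\delta\le A(\kappa_0)/16$. There are constants $\varepsilon_0\in(0,1]$ and $c,C>0$ and integers $\ell,n_0$, depending only on $p,\kappa_0,\chi$, such that the following hold for $n\ge n_0$ and $\kappa\ge\kappa_0$.

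(a) For some orthogonal $U$, every estimator $\tilde M$ satisfies

$$
\sup_M\big[n^{-1}\mathrm E|\tilde M-M|^2-(1+\varepsilon_0)R^*\big]\ge c\min\{(n\kappa)^{-2/3},\kappa^{-1}\}. \tag{26}
$$

If $\kappa\ge Cn^2$ and $2\ell$ divides $n$, we may take $U=U_D$.

(b) For $0<\varepsilon\le\varepsilon_0/7$, every risk estimator $\tilde R(f)$ that is continuous in $f$ satisfies

$$
\sup_{U,M}\mathrm E\big[\Delta_\varepsilon(L)+\Delta_\varepsilon(\tilde R)\big]\ge c\Big[\min\{(n\kappa)^{-2/3},\kappa^{-1}\}+\frac1{\kappa\sqrt n}\Big]. \tag{27}
$$

The proof of (a) constructs a trend that a strictly decreasing shrinkage vector shortens without turning. Near this trend, the oracle can adjust many shrinkage factors separately to cancel bias that no estimator can locate.

*Proof of (a).* Let $J$ be a large integer, to be fixed below, and let $\ell=J^2$. Constants that may depend on $J$ carry the subscript $J$. Let $m=B\ell\le n$ be large, with $B$ even.

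For the first-difference matrix $D$ on $R^m$, the matrix $D'D$ has eigenvalues $2-2\cos\omega_k$, where $\omega_k=\pi k/m$ and $0\le k<m$. The eigenvector $u_0$ is constant, and $u_{kj}=\sqrt{2/m}\cos\{\omega_k(j-1/2)\}$ for $k\ge1$.

*Step 1: A sign pattern.* Let $s_1,\dots,s_\ell$ now denote signs, equal to $-1$ in the first and last $J$ places and to $1$ elsewhere. For $r=\rho^J$,

$$
(1-\rho)\sum_js_j\rho^{j-1}=-1+2r-2r^{J-1}+r^J.
$$

For large $J$, the right side has a root $r\in(1/2,3/4)$. Use the corresponding $\rho$ and put

$$
\gamma=\rho/(1-\rho)^2\asymp J^2,\qquad T=(I+\gamma D'D)^{-1},\qquad S_0=(I+T)/2.
$$

On the integers, the operator corresponding to $T$ is convolution with the probability kernel $\rho^{|j|}(1-\rho)/(1+\rho)$. Extend $s$ by zero and let $\bar s$ be its convolution with this kernel. By symmetry and the choice of $\rho$, $\bar s_j=0$ for $j\le1$ and for $j\ge\ell$. Thus $\bar s$ also satisfies the boundary equations for $T$. If $s^{(b)}\in R^m$ is $s$ placed in the $b$-th block of length $\ell$, then $Ts^{(b)}$ is $\bar s$ placed in that block.

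Put $d_j=(1+s_j\bar s_j)/2$, extended periodically. This number is at least the mass that the kernel centered at $j$ gives to the run of equal signs containing $j$. Each run has length at least $J$, so that mass is at least $(1-r)/2$. The omitted masses sum over a run to at most $2/(1-\rho)\le CJ$. Therefore

$$
\tfrac18\le d_j\le1,\qquad \sum_{j=1}^m(1-d_j)\le\frac{Cm}J,\qquad \mathrm{tr}\,T^2\le\sum_k\Big(1+\frac{c\gamma k^2}{m^2}\Big)^{-1}\le\frac{Cm}J. \tag{28}
$$

*Step 2: A base trend.* Let $\nu_b$ be the first coordinate vector in $R^p$ for $b\le B/2$ and the second for $b>B/2$. For signs $\epsilon_b$, put $M^0=\sum_b\epsilon_bs^{(b)}\nu_b'$, and let $\mu_j^0$ be its $j$-th direction. By Step 1, $S_0$ multiplies row $j$ of $M^0$ by $d_j$.

Let $\xi_k=(M^0)'u_k$ and $\hat s(\omega)=\sum_js_j\cos\{\omega(j-(\ell+1)/2)\}$. For $k\ge1$,

$$
u_k's^{(b)}=\sqrt{2/m}\;\hat s(\omega_k)\cos\{\pi k(b-1/2)/B\}.
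$$

Suppose that the $\epsilon_b$ are independent fair signs and that $B$ does not divide $k$. Then $\mathrm E|\xi_k|^2=\hat s(\omega_k)^2/\ell$ and $\mathrm E|\xi_k|^4\le3(\mathrm E|\xi_k|^2)^2$. By the Paley-Zygmund inequality, $|\xi_k|^2$ is at least half its mean with probability at least $1/12$.

The nonzero analytic function $\hat s$ has finitely many zeros in $[0,\pi]$. For large $m$, at least $m/4$ indices not divisible by $B$ therefore satisfy $\omega_k\in[\pi/4,3\pi/4]$ and $|\hat s(\omega_k)|\ge c_J$. Hence we can fix the signs and a set $\mathcal K$ of at least $m/48$ such indices so that

$$
|\xi_k|\ge c_J,\qquad k\in\mathcal K. \tag{29}
$$

Let $P$ project row $j$ of a matrix onto $(\mu_j^0)^\perp$. Let $\mathcal P$ do the same and then divide that row by $d_j$. Each $u_k$ has half its squared norm on either half of the indices. Consequently

$$
|\mathcal P(u_k\xi_k')|^2\ge\tfrac12\big(|P_{\nu_1}\xi_k|^2+|P_{\nu_B}\xi_k|^2\big)\ge\tfrac12|\xi_k|^2. \tag{30}
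$$

*Step 3: The basis and the prior.* Form $m$ groups of $N=\lfloor n/m\rfloor$ consecutive observations. If observations remain, give them a common fixed direction and let their normalized indicator be the first column of $U$. The next columns are $u_0,\dots,u_{m-1}$, with entry $j$ repeated over group $j$ and divided by $\sqrt N$. Complete the basis arbitrarily.

Put $\tau^2=(N\kappa A)^{-1}$. Let $\theta_j$ be independent standard normal vectors in $(\mu_j^0)^\perp$, and give group $j$ the direction

$$
\mu_j=(\mu_j^0+\tau\theta_j)/|\mu_j^0+\tau\theta_j|.
$$

We use the van Trees argument (Gill and Levit (1995)). By (2), the Fisher information for $\theta_j$ has trace at most $N\kappa A\tau^2q=q$. The score $\zeta_j$ for $\theta_j$ in the joint density of data and parameters thus has $\mathrm E|\zeta_j|^2\le2q$. Let $\eta_j=P_{\mu_j^0}\mu_j$. For any estimator $\tilde\eta_j$ with finite Bayes risk, integration by parts gives

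$$
\mathrm E[(\tilde\eta_j-\eta_j)'\zeta_j]=\mathrm E\,\mathrm{div}_{\theta_j}\eta_j\ge q\tau(1-C\tau^2).
$$

By the Cauchy-Schwarz inequality, the Bayes risk of every $\tilde M$ satisfies

$$
n^{-1}\mathrm E|\tilde M-M|^2\ge\frac{Nm}n\,\tau^2\,\frac q2\,(1-C\tau^2). \tag{31}
$$

*Step 4: The oracle's adjustment.* Let $\theta$ have rows $\theta_j'$. Fix an absolute constant $t\in(0,1)$ such that $2c_1=t/96-64t^2>0$. Define

$$
g_k=\langle\theta,\mathcal P(u_k\xi_k')\rangle,\qquad V=t\sum_{k\in\mathcal K}\frac{\mathrm{sign}(g_k)}{|\xi_k|}u_ku_k',\qquad S=S_0+\tau V.
$$

For $k\in\mathcal K$, the $k$-th eigenvalue of $S_0$ differs from both neighbors by at least $c_J/m$. By (29), there is $a_J\in(0,1]$ such that the eigenvalues of $S$ remain nonincreasing and in $[0,1]$ whenever $\tau\le a_J/m$.

Choose $m$ to be the largest multiple of $2\ell$ not exceeding $\min\{n,(a_J^2A(\kappa_0)n\kappa/2)^{1/3}\}$. Since $N\ge n/2m$, for large $n$ we have

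$$
\tau\le a_J/m,\qquad \tau^2\ge m/(n\kappa)\ge c_J\min\{(n\kappa)^{-2/3},\kappa^{-1}\}. \tag{32}
$$

Also $m\to\infty$ with $n$, uniformly in $\kappa\ge\kappa_0$. The $o(1)$ terms below have the same uniformity.

Let $f(\theta)\in\mathcal F$ consist of a one for the leftover column, if present, then the eigenvalues of $S$, then zeros. On the groups, this candidate applies $S$ to the group averages $\bar y_j$. Let $w$ have rows $w_j'$, where $w_j=(\bar y_j/A-\mu_j)/\tau$. Given $\theta$, these vectors are independent and centered, with bounded sixth moments and covariances $P_{\mu_j}+(\kappa\dot A/A)\mu_j\mu_j'$. Define

$$
Z=\mathcal P[S_0(\theta+w)+VM^0]-\theta,\qquad Z^0=\tfrac12P(w-\theta)+\mathcal P(VM^0).
$$

Their difference is $\frac12(\mathcal P-P)(\theta+w)+\frac12\mathcal PT(\theta+w)$. By (28), $\mathrm E|Z-Z^0|^2\le Cm/J$.

Each $g_k$ is centered normal, so (30) gives $\mathrm E|g_k|\ge|\xi_k|/2$. Therefore

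$$
\mathrm E\langle\theta,\mathcal P(VM^0)\rangle\ge tm/96,\qquad |\mathcal P(VM^0)|^2\le64t^2m,\qquad \mathrm E|P(w-\theta)|^2\le m(2q+C\tau^2).
$$

Since $\mathrm E(w\mid\theta)=0$, it follows that $\mathrm E|Z^0|^2\le m(q/2-2c_1+C\tau^2)$. We can now fix $J$ so large that

$$
\mathrm E|Z|^2\le m(q/2-c_1+C\tau^2). \tag{33}
$$

*Step 5: Normalization.* Let $Q=|\theta|+|w|+\sqrt m$, so that $\mathrm EQ^6\le Cm^3$. The matrix of smoothed group averages is $A(S_0M^0+X)$, where

$$
|X|\le C_J\tau Q,\qquad \big|X-\tau[S_0(\theta+w)+VM^0]\big|\le C_J\tau^2Q^2.
$$

On the event $C_J\tau Q\le1/16$, every smoothed group average has length at least $A/16\ge\delta$, so no charge occurs. The derivative of row normalization at $S_0M^0$ is $\mathcal P$. By Taylor's theorem, the matrix of directional errors for the groups differs from $\tau Z$ on this event by at most $C_J\tau^2Q^2$.

By (32), the mean square of this remainder is at most $C_J\tau^4m^2=o(m\tau^2)$. The complementary event has probability at most $C_J\tau^6m^3=o(\tau^2)$, and each $\varphi_i$ is at most four.

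Finally, $\varphi_i(x)\le C|x-A\mu_i|^2$, because $\varphi_i$ has bounded Hessian and attains its minimum zero at $A\mu_i$. The leftover observations thus contribute at most $C/\kappa\le CN\tau^2$ to $nR$. Averaging over the prior and using (33),

$$
\mathrm ER^*\le\mathrm ER(f(\theta))\le\frac{Nm}n\,\tau^2\,\big[q/2-c_1+o(1)\big].
$$

Together with (31) and (32), this proves (26) with $\varepsilon_0=c_1/q$. If $\kappa\ge Cn^2$ and $2\ell$ divides $n$, then $m=n$, $N=1$ and $U=U_D$.

*Proof of (b).* Inequality (25) remains valid with $\tilde R$ and its minimizer in place of $\hat R$ and $\hat f$. Part (a) therefore yields the first term in (27).

For the second term, take $U=U_D$ and $f=(1,0,\dots,0)$, so that every $x_i$ is the sample mean. Let $P_0$ be the law of the data under a constant trend $\mu$. For this trend, $R(f)\le C/(n\kappa)$.

Put $h=(4\kappa\sqrt n)^{-1}$ and choose unit vectors $\mu^\pm$ with $\mu^++\mu^-=2(1-h)\mu$. Let $P_1$ be the mixture law in which each $\mu_i$ is independently $\mu^+$ or $\mu^-$ with equal probability. With probability tending to one, each value occurs at least $n/4$ times. For every such trend,

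$$
R(f)\ge|\mu^+-\mu^-|^2/8\ge h/2.
$$

The integral of $\exp(\kappa v'y)$ over the sphere increases with $|v|$. Moreover, $|2\mu^\pm-\mu|\le1+2h$ and $|\mu^++\mu^--\mu|=1-2h$. The likelihood ratio for one observation therefore has second moment at most $\mathrm E_0\cosh(2\kappa h\,\mu'y)\le\exp(2\kappa^2h^2)$. Hence $\mathrm E_0(dP_1/dP_0)^2\le\exp(1/8)$, and the total variation distance between $P_0$ and $P_1$ is less than $1/5$.

If $P_0\{\tilde R(f)\ge h/8\}\ge1/3$, then $\mathrm E\Delta_\varepsilon(\tilde R)\ge ch$ at the constant trend for large $n$. Otherwise, under the mixture, the event $\{\tilde R(f)<h/8,\ R(f)\ge h/2\}$ has probability at least $1/3$ for large $n$. The same bound then holds at some trend in the mixture. $\square$

*Consequences.* Let $\kappa$ be known and $\delta\le A(\kappa_0)/16$. Along any sequence $\kappa=\kappa_n\ge\kappa_0$, (24) and (26) give

$$
\sup_U\,\inf_{\tilde M}\,\sup_M\ \kappa\big[n^{-1}\mathrm E|\tilde M-M|^2-R^*\big]\to0\quad\text{if and only if}\quad\kappa/n^2\to0.
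$$

For fixed small $\varepsilon$, the worst-case order in (15) is exact when $\kappa$ is bounded or $\kappa\ge\sqrt n\log^3n$, and it is within a factor $\lambda$ otherwise. The remainder in (23) is also optimal for the oracle inequality when $\kappa\ge\sqrt n\log^3n$. We do not determine the best oracle remainder for smaller $\kappa$, or the exact rate in (24), where the oracle risk has leading constant one.
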